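# Range-Summable Random Variables for Polytopes: Moments of Any Fixed Order and a Dichotomy of Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AMS-sketch can absorb a range of points quickly when its random variables can be summed quickly over that range. Schemes with the required moments are known for intervals and axis-parallel boxes. We consider general shapes on an integer grid of fixed dimension and prove three results. (a) For every fixed $k$ there is a short-seed scheme with complex values of modulus one whose sketches have, on every input, the moments of order up to $2k$ given by fully independent variables, within a normalized error $\varepsilon$. It can be summed over any rational polytope in time polynomial in the input length, the number of bits of precision, and $1/\varepsilon$. (b) Its fourth moments are exact, so the size of join of two streams of polytopes, with deletions, is estimated with the variance of the original AMS-sketch. (c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a compact semialgebraic shape that is the closure of its interior admits a fast range-summable scheme if and only if it is a finite union of polytopes. Here the ranges are the scaled and translated copies of the shape, intersected with the domain. The lower bound holds for every scheme with values of modulus one, whatever its degree of independence.

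*Key Words and Phrases:* Sketches, fast range-summation, spatial joins, limited independence

## 1. INTRODUCTION

The sketch of a relation is a sum of pseudo-random values, one for each point that the relation contains. When a tuple stands for a large range, this sum has to be found without visiting the points. [Rusu and Dobra 2007] compared the generating schemes that do this for intervals and found that those with the best moment guarantees are the hardest to sum. They recommended EH3 [Feigenbaum et al. 2002], a 3-wise independent scheme whose variance, in an average-case model, is close to that of a 4-wise independent one.

Their main application was the spatial join of land-cover and soil maps. Regions on a map are not boxes, and they cannot be cut into few boxes. Covering exactly the grid triangle $\{x,y\ge0,\ x+y<n\}$ already takes $n$ of them, which is exponential in the length of its description. Two questions follow. Which shapes can be range-summed, and how many moments of independent variables can be kept while doing so? The contributions of this paper are:

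—For fixed $k$ and fixed dimension, we construct a scheme, LQ$k$, that reproduces all joint moments of sketches up to order $2k$ within a normalized error $\varepsilon$, independently of the size of the domain (Theorem 3.4). It is fast range-summable over all rational polytopes and all arithmetic progressions (Theorem 4.4). The main step is a counting lemma, proved with the Cauchy–Davenport inequality, for coincidences among quadratic forms in a few random remainders.

—We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, finite unions of polytopes are the only solid semialgebraic shapes whose copies, cut off by the domain, can be range-summed by any scheme (Theorem 4.7).

—We estimate the size of join of relations of polytopes with exactly the variance per real counter that 4-wise independent signs give for points. This holds for all inputs (Theorem 5.1).

Our variables are roots of unity rather than signs, and their sums are computed to a requested precision. Moments above the fourth are matched approximately. The degrees of the polynomial time bounds grow with $k$ and the dimension, and we make no claim about practical speed.

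Section 2 defines the problem and reviews earlier work. Section 3 introduces the schemes and analyzes their moments. Section 4 treats range-summation, Section 5 applies the results to joins, and Section 6 concludes.

## 2. PRELIMINARIES

We write $e(z)=\exp(2\pi iz)$. The domain is $I=\prod_{j=1}^d\{0,\dots,N_j-1\}$, where $d$ is fixed, and $N=|I|$. The linear map $\iota(x)=x_1+N_1x_2+N_1N_2x_3+\cdots$ numbers the points of $I$ from $0$ to $N-1$. Numbers are given in binary. A rational polytope is a bounded set given by linear inequalities with rational coefficients.

### 2.1 AMS-Sketches

Let $r_x$ and $s_x$ be the total weights of the tuples of relations $R$ and $S$ that contain the point $x$. The size of join is $J=\sum_xr_xs_x$. For points joined with regions it counts incidences. For two relations of regions it is the total overlap, measured in grid points.

Given random variables $(\xi_x)_{x\in I}$, the sketch of a vector $f$ is $X_f=\sum_xf_x\xi_x$. With 4-wise independent signs, $X_rX_s$ is an unbiased estimator of $J$ [Alon et al. 1996; 2002]. Its variance is

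$$V_4=\|r\|^2\|s\|^2+J^2-2\sum_xr_x^2s_x^2. \tag{1}$$

### 2.2 Problem Formulation

A *generating scheme* draws a seed $\omega$ in time polynomial in $\log N$ and assigns to each $x\in I$ a complex number $\xi_x(\omega)$ of modulus one.

*Definition 2.1.* A scheme is **fast range-summable** over a class of ranges if, for every seed $\omega$ and range $P$, the sum $g(P,\omega)=\sum_{x\in P\cap I}\xi_x(\omega)$ can be computed within $2^{-\kappa}$ in time polynomial in $\kappa$ and the input length.

For signs and intervals this is the definition of [Calderbank et al. 2005], since rounding recovers the exact sum.

For a multiset $\mu$ of points, let $\xi^\mu=\prod_{x\in\mu}\xi_x$.

*Definition 2.2.* A scheme is **$(k,\varepsilon)$-orthogonal** if the matrix $G[\mu,\nu]=E[\xi^\mu\overline{\xi^\nu}]$, indexed by the multisets of at most $k$ points, satisfies $\|G-\mathrm{Id}\|\le\varepsilon$ in operator norm.

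Variables that are uniform on the unit circle and $2k$-wise independent have $G=\mathrm{Id}$. The choice of norm matters. Almost independence in the usual sense bounds each entry of $G-\mathrm{Id}$, but a moment of a sketch adds up as many as $N^{2k}$ entries. Definition 2.2 controls such sums for all inputs. It is an analogue of the relative-error designs of quantum information; see [Schuster et al. 2025].

### 2.3 Existing Solutions

The Reed–Muller scheme is 7-wise independent and summable over intervals [Calderbank et al. 2005]. Dyadic simulation gives higher independence for intervals [Gilbert et al. 2002; Meng et al. 2022] and, with Gaussian values, for boxes [Meng et al. 2023]. These methods, like the dyadic mapping of [Das et al. 2004], rely on a short dyadic cover of the range.

Pairwise independent linear hashing has been used for arithmetic progressions [Pavan and Tirthapura 2007] and for sampling from polygons [Gudmundsson and Pagh 2017]. It supports nonlinear estimators of norms at some extra cost in space [Andoni et al. 2011; Tirthapura and Woodruff 2012], but it does not control the variance of the AMS estimator. We know of no published scheme that controls this variance, or higher moments, and is fast range-summable over triangles.

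## 3. GENERATING SCHEMES

### 3.1 Quadratic Phase Scheme (QP)

Let $p>N$ be an odd prime and let $c_0,c_1,c_2$ be independent and uniform in $\mathbb Z_p$. Define

$$\xi^{\rm QP}_x=e\big((c_0+c_1\iota(x)+c_2\iota(x)^2)/p\big).$$

This is the 3-wise independent polynomial scheme of [Wegman and Carter 1981], with the value read as an angle instead of being cut to one bit. The following property is well known; compare [Klappenecker and Rötteler 2005].

PROPOSITION 3.1. *For QP, every moment $E[\xi^\mu\overline{\xi^\nu}]$ is $0$ or $1$, and the scheme is $(2,0)$-orthogonal.*

PROOF. The moment is $1$ if the power sums of degrees $0,1,2$ of $\iota(\mu)$ and $\iota(\nu)$ agree modulo $p$, and $0$ otherwise. Since $p$ is odd, these power sums determine the size and the elementary symmetric functions of a multiset of at most two residues. They therefore determine the multiset. □

*Example 3.2.* Higher moments of QP can be far too large. Let $f\equiv1$. The pair (sum, sum of squares) takes at most $16N^3$ values on the $N^4$ quadruples from $\{0,\dots,N-1\}$. By Cauchy–Schwarz, $E|X_f|^8\ge N^5/16$. Independent variables give at most $24N^4$.

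### 3.2 Lifted Quadratic Scheme (LQ$k$)

Instead of raising the degree, we keep a quadratic phase and give it more arguments. Fix $k\ge2$, let $0<\varepsilon\le1$, and put

$$H=2k^2+k,\qquad \ell=H+k+1,\qquad M=\Big\lceil 8k\tbinom{\ell}{k}18^H/\varepsilon\Big\rceil .$$

Take primes $p>\max(N,M)$ and $p'>kp^2$, each at most twice its lower bound. The seed consists of the following independent uniform parts:

—a seed of QP;

—elements $a'_0,a_0,a_1,\dots,a_\ell$ of $\mathbb Z_p$;

—elements $c_{jl}$, $1\le j\le l\le\ell$, and $\gamma_0,\dots,\gamma_{2k-1}$ of $\mathbb Z_{p'}$.

It has $O_k(\log(N/\varepsilon))$ bits. With remainders taken in $\{0,\dots,p-1\}$, define

$$h_j(x)=a_j\iota(x)\bmod p,\qquad b(x)=\Big\lfloor \frac Mp\big((a_0\iota(x)+a_0')\bmod p\big)\Big\rfloor,$$

$$\xi_x=\xi_x^{\rm QP}\cdot e\Bigg(\frac1{p'}\Big(\sum_{1\le j\le l\le \ell}c_{jl}h_j(x)h_l(x)+\sum_{j=0}^{2k-1}\gamma_jb(x)^j\Big)\Bigg). \tag{2}$$

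We call $b(x)$ the bucket of $x$. The phase is a generalized polynomial in the sense of [Bergelson and Leibman 2007]. The products $h_jh_l$ will bound the row sums of $G$ by a constant, and the buckets will make their off-diagonal part small.

Let $1\le n\le k$. A subspace $W\subseteq\mathbb R^n\times\mathbb R^n$ is *isotropic* if $u\cdot u'=v\cdot v'$ for all $(u,v),(u',v')\in W$. In such a subspace $u=0$ forces $v=0$. Hence a vector of $W$ is determined by its first half, and $\dim W\le n$.

For $x,y\in\{0,\dots,p-1\}^n$ and $a\in\mathbb Z_p$, let $t(a)\in\{0,\dots,p-1\}^{2n}$ be the vector $a\cdot(x,y)$ reduced modulo $p$. Define

$$\rho(x,y)=\max_{W\text{ isotropic}}\ \Pr_a[t(a)\in W].$$

LEMMA 3.3. *For every $x$ and every $0<\delta\le1$, at most $(9/\delta)^H$ vectors $y$ satisfy $\rho(x,y)\ge\delta$.*

PROOF. If $\delta p<2$, there are only $p^n\le(2/\delta)^k$ vectors $y$. Assume that $\delta p\ge2$, and put $m=\lceil2/\delta\rceil\le3/\delta$.

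Suppose $W$ is isotropic and $A=\{a:t(a)\in W\}$ has at least $\delta p$ elements. Then $|A|-1\ge\delta p/2$. By the Cauchy–Davenport inequality, the $m$-fold sumset of $A$ has at least $\min(p,\,m(|A|-1)+1)=p$ elements. So every $a\in\mathbb Z_p$ is a sum of $m$ elements of $A$. Adding the corresponding vectors gives an integer vector

$$T(a)\in W\cap[0,mp)^{2n},\qquad T(a)\equiv a\cdot(x,y)\pmod p .$$

Consider the vectors

$$z(a)=\frac{T(1)+T(a)-T(a+1)}p,\qquad a\in\mathbb Z_p .$$

They lie in $W$, and their entries are integers in $(-m,2m)$. Their sum over $\mathbb Z_p$ telescopes to $T(1)$. Thus $T(1)$ lies in their span $W'$. This is an isotropic subspace spanned by at most $k$ of the $z(a)$, so it belongs to a list of at most $(3m)^{2k^2}$ subspaces that does not depend on $y$.

The first half of $T(1)$ is $x+pu$ with $u\in\{0,\dots,m-1\}^n$. The pair $(W',u)$ determines $T(1)$, whose second half is $y$ modulo $p$. The number of vectors $y$ is therefore at most $(3m)^{2k^2}m^k\le(9/\delta)^H$. □

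THEOREM 3.4. *LQ$k$ is $(k,\varepsilon)$-orthogonal and $(2,0)$-orthogonal.*

PROOF. The diagonal entries of $G$ equal $1$. The independent QP factor multiplies each entry by $0$ or $1$, and it gives the second claim by Proposition 3.1. If $|\mu|\ne|\nu|$, averaging over $\gamma_0$ gives $G[\mu,\nu]=0$.

Now let $\mu\ne\nu$ both have size $n\le k$, and list $\iota(\mu)$ and $\iota(\nu)$ as vectors $x$ and $y$. We average (2) over the $\gamma_j$ and over the $c_{jl}$.

The average over the $\gamma_j$ is the indicator that $b(\mu)$ and $b(\nu)$ have equal power sums modulo $p'$ in degrees below $2k$. At most $2k$ buckets occur, and their multiplicities are at most $k<p'$. By the Vandermonde determinant, the event says that $b(\mu)=b(\nu)$ as multisets. Some point has different multiplicities in $\mu$ and $\nu$, and it must then share its bucket with one of at most $2k-1$ other points. Two distinct points share a bucket with probability at most $\lceil p/M\rceil/p\le2/M$. So the event has probability at most $4k/M$.

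The average over the $c_{jl}$ is the indicator that

$$\sum_{z\in\mu}h_j(z)h_l(z)\equiv\sum_{z\in\nu}h_j(z)h_l(z)\pmod{p'}\qquad\text{for all } j\le l .$$

Both sides lie in $[0,p')$, so these congruences are equalities. They say that $t(a_1),\dots,t(a_\ell)$ span an isotropic subspace. In that case some $k$ of the vectors span it, and the other $\ell-k=H+1$ fall into their span. Conditioning on the $k$ vectors and taking a union bound, the event has probability at most $\binom\ell k\rho(x,y)^{H+1}$.

The two events depend on disjoint parts of the seed. Therefore

$$0\le G[\mu,\nu]\le\frac{4k}M\binom\ell k\rho(x,y)^{H+1}.$$

Group the vectors $y$ according to $2^{-j-1}<\rho(x,y)\le2^{-j}$. Lemma 3.3 gives

$$\sum_y\rho(x,y)^{H+1}\le\sum_{j\ge0}2^{-j(H+1)}(18\cdot2^j)^H=2\cdot18^H .$$

By the choice of $M$, every row of the nonnegative symmetric matrix $G-\mathrm{Id}$ has sum at most $\varepsilon$. This bounds its operator norm. □

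## 4. FAST RANGE-SUMMATION

The tool we need is an algorithm that sums a quadratic phase over a polytope. The constant phase is the case of [Barvinok 1994], and dimension one is the case of [Hiary 2011]. We have no published reference for the general case, so Sections 4.1 and 4.2 prove it. Section 4.3 applies it to the schemes, and Section 4.4 classifies the shapes.

### 4.1 Theta Series

Let $\tau=X+iY$, where $X,Y$ are symmetric rational $d\times d$ matrices and $Y$ is positive definite. For $a,b\in\mathbb Q^d$, put

$$\theta(\tau,a,b)=\sum_{u\in\mathbb Z^d+a}e\big(\tfrac12u^T\tau u+b\cdot u\big).$$

We evaluate this series by Siegel reduction, as in [Deconinck et al. 2004; Elkies and Kieffer 2025], and check the bit complexity.

PROPOSITION 4.1. *For fixed $d$, $\theta(\tau,a,b)$ can be computed within $2^{-\kappa}$ in time polynomial in $\kappa$ and the input length.*

PROOF. We use three identities. For $U\in GL_d(\mathbb Z)$,

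$$\theta(\tau,a,b)=\theta(U^T\tau U,\,U^{-1}a,\,U^Tb). \tag{3}$$

For a symmetric integer matrix $Z$ with diagonal $z$, the congruence $x^TZx\equiv z\cdot x\pmod2$ gives

$$\theta(\tau,a,b)=e\big(-\tfrac12(z\cdot a+a^TZa)\big)\,\theta(\tau-Z,\,a,\,b+Za+z/2). \tag{4}$$

Poisson summation in the first coordinate gives

$$\theta(\tau,a,b)=(-it)^{-1/2}e(a_1b_1)\,\theta\big(\tau',(b_1,a_2,\dots,a_d),(-a_1,b_2,\dots,b_d)\big), \tag{5}$$

where

$$\tau=\begin{pmatrix}t&v^T\\v&T\end{pmatrix},\qquad \tau'=\begin{pmatrix}-1/t&-v^T/t\\-v/t&T-vv^T/t\end{pmatrix}.$$

Reducing $a$ and $b$ modulo $1$ changes $\theta$ by an explicit root of unity. The algorithm below records the factors produced by these identities. It uses the polynomial-time lattice reduction of [Lenstra et al. 1982].

```
Theta(τ, a, b)
1  loop
2     apply (3) so that Y is LLL-reduced
3     apply (4) so that all |X_jl| ≤ 1/2; reduce a and b modulo 1
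4     if Y_11 ≥ 1/2 then return (recorded factors) · (truncated series)
5     apply (5)
```

*An invariant.* Consider the rational quadratic form

$$F_\tau(m,n)=(\tau m+n)^*Y^{-1}(\tau m+n),\qquad m,n\in\mathbb Z^d .$$

Its matrix has $Y^{-1}$ and $Y^{-1}X$ among its blocks. Steps (3) and (4) change it by unimodular substitutions. For step (5), let $B=\begin{pmatrix}-t&-v^T\\0&\mathrm{Id}\end{pmatrix}$ and $Y'=\operatorname{Im}\tau'$. Direct multiplication shows that

$$B^*Y'B=Y,\qquad B^T(\tau'm+n)=\tau\tilde m+\tilde n,$$

where $\tilde m=(-n_1,m_2,\dots,m_d)$ and $\tilde n=(m_1,n_2,\dots,n_d)$. Hence $Y'$ is positive definite and $\det Y'=\det Y/|t|^2$. Since $Y'$ is real, $Y'^{-1}=\overline BY^{-1}B^T$, and so $F_{\tau'}(m,n)=F_\tau(\tilde m,\tilde n)$.

Let $D$ be a common denominator of the initial matrix of $F_\tau$. It follows that $DY^{-1}$ and $DY^{-1}X$ are integer matrices throughout. In particular, $\det Y\le D^d$.

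*Number of rounds.* In line 5 we have $|t|^2<1/2$, so $\det Y$ at least doubles. Let $\Delta=D^d/\det Y$ for the initial $Y$. Then line 5 runs at most $\log_2\Delta$ times, and the product of the recorded factors has modulus at most $\Delta^{1/4}$.

*Size of the numbers.* The integer $\det(DY^{-1})$ never exceeds $\Delta$. So $Y$ has a common denominator at most $\Delta$, and $X$ has one at most $D\Delta$. After line 2, $\prod_jY_{jj}\le2^{d^2}\det Y$ and each $Y_{jj}\ge1/\Delta$, which bounds the entries of $Y$. The denominators of $a$ and $b$ divide twice their initial common denominator. After each execution of line 3, all parameters therefore have length bounded by one fixed polynomial.

*Truncation.* At the end, $Y$ is LLL-reduced and $Y_{11}\ge1/2$. Its squared Gram–Schmidt lengths are at least $2^{-d}$, and its Gram–Schmidt coefficients have absolute value at most $1/2$. Its least eigenvalue is thus bounded below in terms of $d$ alone, and $O((1+\kappa+\log\Delta)^{d/2})$ terms suffice. □

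### 4.2 Polytopes

We replace each facet by a short sum of Gaussians. The device is the trapezoidal rule on a logarithmic scale, familiar from [Beylkin and Monzón 2010].

PROPOSITION 4.2. *For each integer $L\ge1$ there is a function $\sigma(y)=\sum_jw_j\,e(\beta_jy)\exp(-\pi\alpha_jy^2)$ with $O(L^2)$ terms such that $|\sigma|\le2$ on $\mathbb R$ and*

$$\sigma(y)=\mathbf 1[y>0]+O(2^{-L})\qquad\text{for }1\le|y|\le2^L.$$

*The numbers $\alpha_j\ge0$ and $\beta_j$ are rational, $|w_j|\le2^{O(L)}$, and all are computable in time polynomial in $L$ and the number of bits required.*

PROOF. Put $\lambda=1+1/L$ and $h=\ln\lambda$. The function $\phi(s)=2\exp(s-\pi\exp(2s))$ has integral $1$, and

$$\Big|\int\phi(s)\exp(-ius)\,ds\Big|=\pi^{-1/2}\Big|\Gamma\Big(\frac{1-iu}2\Big)\Big|=\cosh(\pi u/2)^{-1/2}.$$

Apply Poisson summation to $h\sum_j\phi(jh+\ln|y|)$. For every $y\ne0$ it gives

$$2h\sum_{j\in\mathbb Z}\lambda^jy\exp(-\pi\lambda^{2j}y^2)=\operatorname{sgn}(y)(1+\vartheta),$$

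where $|\vartheta|\le2\sum_{m\ge1}\cosh(\pi^2m/h)^{-1/2}\le2^{-L}$.

Keep the $O(L^2)$ terms with $2^{-2L}\le\lambda^j\le2^L$. For $1\le|y|\le2^L$, both tails are bounded by geometric series of sum $O(2^{-L})$; for the upper tail use $z\exp(-\pi z^2)\le1/z$. All terms have the same sign, so truncation never increases the absolute value.

Next replace the factor $y$ by $\sin(2\pi\beta y)/(2\pi\beta)$ with $\beta=2^{-2L}$. This multiplies the sum by a number in $[-1,1]$, which is $1-O(2^{-2L})$ when $|y|\le2^L$. Finally, add $1$ and divide by $2$. □

LEMMA 4.3. *For fixed $d$, given a rational polytope $P\subset\mathbb R^d$ and a rational polynomial $Q$ of degree at most two, $\sum_{x\in P\cap\mathbb Z^d}e(Q(x))$ can be computed within $2^{-\kappa}$ in time polynomial in $\kappa$ and the input length.*

PROOF. In fixed dimension, $P$ can be partitioned into relatively open rational simplices in polynomial time. After increasing $\kappa$, it suffices to treat one simplex with error $O(2^{-\kappa})$. Its integer points are defined by $m\le2d+1$ inequalities $l_j(x)\ge0$ with integer coefficients. The forms $y_j=2l_j+1$ are odd at integer points, and they are positive exactly where $l_j\ge0$. Consider

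$$\sum_{x\in\mathbb Z^d}e(Q(x))\exp(-\pi\|x\|^2/\Lambda^2)\prod_{j=1}^m\sigma(y_j(x)). \tag{6}$$

Choose an integer $\Lambda$ of polynomial length so large that the Gaussian factor changes the desired sum by at most $2^{-\kappa}$, and the points with $\|x\|>\Lambda^2$ have total Gaussian weight at most $2^{-\kappa}$. Then choose a polynomially bounded $L$ such that $\Lambda^{2d}2^{-L}\le2^{-\kappa}$ and $|y_j(x)|\le2^L$ for $\|x\|\le\Lambda^2$. By Proposition 4.2, (6) is within $O(2^{-\kappa})$ of the desired sum.

Expanding the product gives $O(L^{2m})$ series. In each of them, completing the square writes the real part of the exponent as $-\pi((x+a)^TY(x+a)+c)$, with rational data, $Y$ positive definite, and $c\ge0$. The phase is a rational quadratic polynomial in $x+a$. Each series is therefore a value of $\theta$ times a computable constant of modulus $2^{O(L)}$, and Proposition 4.1 applies. □

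### 4.3 QP and LQ$k$ Schemes

THEOREM 4.4. *Fix $d$ and $k$. QP is fast range-summable over rational polytopes. So is LQ$k$, in time polynomial in $\kappa$, $1/\varepsilon$, and the input length. The same holds for the image in $I$, counted with multiplicity, of the integer points of a rational polytope of fixed dimension under an integer affine map. In particular, it holds for arithmetic progressions.*

PROOF. Intersect $P$ with the convex hull of $I$. For QP, apply Lemma 4.3.

For LQ$k$, fix a bucket $b\in\{0,\dots,M-1\}$. Adjoin variables $n_0,\dots,n_\ell$ and the constraints

$$0\le a_j\iota(x)-pn_j\le p-1\qquad(1\le j\le\ell),$$

$$pb\le M\big(a_0\iota(x)+a_0'-pn_0\big)\le p(b+1)-1 .$$

We obtain a rational polytope in dimension $d+\ell+1$. Its integer points correspond one-to-one to the points $x\in P\cap I$ with $b(x)=b$. At these points $h_j(x)=a_j\iota(x)-pn_j$, so the phase in (2) is a rational quadratic polynomial in $(x,n)$. Apply Lemma 4.3 and add the $M$ results.

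Substituting an integer affine function for $x$ keeps the constraints linear and the phase quadratic. This proves the last claims. □

### 4.4 Other Shapes

A *shape* is a fixed compact set $K\subset\mathbb R^d$ that is the closure of its interior and is defined by a Boolean combination of polynomial inequalities with rational coefficients. It is *polyhedral* if it is a finite union of convex polytopes. A *copy* of $K$ is a set $\lambda K+t$ with rational $\lambda>0$ and $t\in\mathbb Q^d$. A copy may extend beyond the domain.

PROPOSITION 4.5. *A polyhedral shape is a union of closed cells of an arrangement of hyperplanes with real algebraic coefficients. Any other shape has a planar section, obtained by fixing $d-2$ coordinates at rational values, which near some point consists of one side of a graph $y=\psi(x)$. Here $\psi$ is analytic and algebraic over $\mathbb Q$, and $\psi''\ne0$.*

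PROOF. Outside a closed semialgebraic set $\Sigma$ of dimension at most $d-2$, the boundary of $K$ is an analytic hypersurface with finitely many components, all defined over the real algebraic numbers [Bochnak et al. 1998]. Since $K$ is the closure of its interior, it lies locally on exactly one side of this hypersurface.

Suppose that each component lies in a hyperplane, as it does when $K$ is polyhedral. An open cell of these hyperplanes remains connected when $\Sigma$ is removed, and it then misses the boundary of $K$. Hence $K$ is a union of closed cells, and it is polyhedral.

Otherwise, after renumbering coordinates, part of the boundary is a graph $x_d=\varphi(x_1,\dots,x_{d-1})$ with $\varphi$ analytic and not affine. If some $\varphi_{jj}$ is not identically zero, use the coordinates $(x_j,x_d)$. If all of them vanish, then $\varphi_j\varphi_l\varphi_{jl}\ne0$ at some point, for some $j\neq l$. Solving for $x_l$ there gives $\partial^2x_l/\partial x_j^2=2\varphi_j\varphi_{jl}/\varphi_l^2\ne0$, and we use $(x_j,x_l)$. These conditions are open, so the other coordinates can be chosen rational. □

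A small curved arc, once magnified, is close to a parabola. The next lemma positions it so that the nearby grid points are the solutions of a prescribed congruence.

LEMMA 4.6. *Let $K$ be a shape that is not polyhedral. Given positive integers $A,B,a,m,W$, one can compute in polynomial time a domain $I$ and copies $K_0,K_1$ such that $K_0\cap I\subseteq K_1\cap I$ and*

$$|(K_1\setminus K_0)\cap I|=\#\{0\le w<W:\ (a+mw)^2\equiv B \pmod A\}.$$

PROOF. We work in the plane of Proposition 4.5 and give $I$ length one in the other directions. We may use any box of integer points, since it can be translated to the origin along with the copies. By reflection we may assume $\psi''>0$. Let $L=\max(A,B,a,m,W)$. Implied constants depend only on $K$.

*A lattice basis.* Fix a reduced fraction $p_2/q_2$, with $q_2>0$, in the interior of the range of $\psi'$. Fix integers $p_1,q_1$ with $p_2q_1-p_1q_2=1$. Put $(q,p)=(q_1,p_1)+C_0L^7(q_2,p_2)$, where $C_0$ is a large integer constant. Every integer point is uniquely of the form $(x,y)=w(q,p)+v(q_2,p_2)$ with $w,v\in\mathbb Z$, and

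$$v=qy-px,\qquad x/q=w+q_2v/q. \tag{7}$$

*The copy.* For large $C_0$ there is an $s$, in a fixed compact interval inside the domain of $\psi$, with $\psi'(s)=p/q$. Scale $K$ by $\lambda=\psi''(s)Aq^3/(2m^2)$. Translate it so that $(s,\psi(s))$ goes to the point $(x_0,y_0)$ with $x_0=-qa/m$ and $qy_0-px_0=-B/A$. Take the box

$$-q/2\le x\le(W-\tfrac12)q,\qquad |y|\le(|p_2/q_2|+2)Lq .$$

It lies within $O(Lq)$ of $(x_0,y_0)$, while $\lambda=\Omega(q^3/L^2)$. So it lies in the magnified neighborhood in which $K$ is one side of the graph. By Taylor's formula, the boundary there is

$$y-y_0=\frac pq(x-x_0)+\frac{\psi''(s)}{2\lambda}(x-x_0)^2+O\big(|x-x_0|^3/\lambda^2\big).$$

Multiplying by $Aq$ and writing $v=qy-px$, this becomes

$$\Phi(x,y):=Av+B-(a+mx/q)^2=O(L^7/q^2).$$

Shift the copy vertically by $1/(2Aq)$, inward to obtain $K_0$ and outward to obtain $K_1$. These shifts change $\Phi$ by $\pm1/2$. Since $\psi$ is a fixed algebraic function, $s$, $\psi(s)$ and $\psi''(s)$ can be computed to polynomially many bits in polynomial time. We may therefore make the scale and the translations rational while changing $\Phi$ on the boundaries by less than $1/8$. Consequently, a point of the box lies in $K_1\setminus K_0$ if $|\Phi|\le1/4$, and only if $|\Phi|\le3/4$.

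*The count.* For $-1/2\le x/q\le W-1/2$ and $v=O(L^4)$, equation (7) gives

$$x/q=w+O(L^4/q),\qquad \Phi=Av+B-(a+mw)^2+O(L^7/q).$$

Both errors are below $1/4$ when $C_0$ is large. An integer point of the box with $|\Phi|\le3/4$ has $v=O(L^4)$. It therefore satisfies $0\le w<W$ and $Av+B=(a+mw)^2$.

Conversely, each solution $w$ determines one integer $v=O(L^4)$ with $Av+B=(a+mw)^2$. By (7) the corresponding point lies in the box, and it has $|\Phi|\le1/4$. □

THEOREM 4.7. *Let $K$ be a shape.*

(1) *If $K$ is polyhedral, QP and LQ$k$ are fast range-summable over its copies, with the time bounds of Theorem 4.4.*

(2) *If $K$ is not polyhedral and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no generating scheme is fast range-summable over its copies. This remains true if, for each range, the sum is required only within $1/8$ and with probability $9/10$ over the seed. Moreover, no randomized polynomial-time algorithm approximates $\|r-s\|$ within any factor when $r$ and $s$ are the indicators in $I$ of two copies of $K$.*

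PROOF. (1) Membership in a copy depends on the signs of a fixed number of affine forms with coefficients in a fixed number field. Taking norms shows that a nonzero value of such a form on $I$ has absolute value at least $2^{-L}$, for some $L$ polynomial in the input length. Each strict or weak inequality can thus be replaced by a rational one with the same solutions in $I$. Splitting by sign patterns partitions the range into the integer points of boundedly many rational polytopes. Apply Theorem 4.4.

(2) By [Manders and Adleman 1978], it is NP-complete to decide, given positive integers $A,B,C$, whether $u^2\equiv B\pmod A$ has a solution with $1\le u<C$. Lemma 4.6 with $a=m=1$ and $W=C-1$ reduces this problem to deciding whether $\|r-s\|\ne0$. This proves the last assertion.

Now suppose that some scheme can be summed. If the count in Lemma 4.6 is $0$, then $g(K_1,\omega)-g(K_0,\omega)=0$. If the count is $1$, this difference has modulus one for every seed. A majority vote over fresh seeds distinguishes the two cases with exponentially small error. It remains to isolate one solution, in the manner of [Valiant and Vazirani 1986].

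Let $C$ have $n$ bits. Choose $j$ uniformly from $\{1,\dots,2n+O(1)\}$, a prime $m$ uniformly from $(2^j,2^{j+1}]$, and $a$ uniformly from $\{1,\dots,m\}$. If $a<C$, apply the test with $W=\lceil(C-a)/m\rceil$. The count is then the number of solutions congruent to $a$ modulo $m$.

Suppose there are $t\ge1$ solutions. With probability $\Omega(1/n)$ we have $ctn\le2^j<2ctn$, where $c$ is a large constant. The difference of two solutions has at most $n/j$ prime factors above $2^j$, and there are $\Omega(2^j/j)$ choices of $m$. So each solution is alone in its residue class with probability at least $1/2$. The class of $a$ then contains exactly one solution with probability at least $t/2^{j+2}=\Omega(1/n)$.

If there is no solution, every count is $0$. Thus $O(n^2)$ trials decide the problem with bounded error, and $\mathrm{NP}\subseteq\mathrm{BPP}$. □

The hard instances are large copies cut off by the domain, and the argument uses the difference of two ranges. It does not rule out approximating a curved region by a polygon when there are no deletions.

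## 5. SIZE OF JOIN USING AMS-SKETCHES

With complex variables, we estimate $J$ by $Z=\operatorname{Re}(X_r\overline{X_s})$.

### 5.1 Variance for QP and LQ$k$

THEOREM 5.1. *For QP and LQ$k$, and for all real vectors $r,s$, we have $E[Z]=J$ and $\operatorname{Var}(Z)=V_4/2$, with $V_4$ as in (1).*

PROOF. Both schemes are $(2,0)$-orthogonal. Thus $E[\xi_x\overline{\xi_y}]=\mathbf 1[x=y]$, which gives the mean. Also, $E[\xi_x\xi_y\overline{\xi_{x'}\xi_{y'}}]$ is $1$ if $\{x,y\}=\{x',y'\}$ as multisets and $0$ otherwise. With $U=X_r\overline{X_s}$ and $D=\sum_xr_x^2s_x^2$, it follows that

$$E|U|^2=\|r\|^2\|s\|^2+J^2-D,\qquad E[U^2]=2J^2-D .$$

Now use $Z^2=(|U|^2+\operatorname{Re}U^2)/2$ and subtract $J^2$. □

A complex counter consists of two real ones, so the variance per real counter equals that of 4-wise independent signs.

COROLLARY 5.2. *Fix $d$, and let $0<\eta,\delta<1/2$. Let $R$ and $S$ be streams of rational polytopes, chosen independently of the seeds, with integer weights of either sign and total absolute weight at most $V$. With probability at least $1-\delta$, $J$ can be estimated within $\eta\|r\|\|s\|$ from $O(\eta^{-2}\log(1/\delta))$ counters. Each counter, with its seed, takes $O(\log(NV/\eta))$ bits. It is updated in time polynomial in this quantity and the length of the polytope.*

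PROOF. Use QP. Since $\operatorname{Var}(Z)\le\|r\|^2\|s\|^2$, a median of averages has error at most $\eta\|r\|\|s\|/4$ with the required probability.

Compute the updates by Theorem 4.4. Each counter has modulus at most $NV$ and accumulates an error of at most $V2^{-\kappa}$. So $\kappa=O(\log(NV/\eta))$ changes the estimate by at most $\eta/4$. Finally, round to the nearest integer, which at most doubles the error. If $r$ or $s$ is zero, the answer is exact. Otherwise $\|r\|\|s\|\ge1$, and the bound follows. □

### 5.2 Higher Moments for LQ$k$

Let $X^\circ_f$ be the sketch formed with fully independent variables, uniform on the unit circle.

COROLLARY 5.3. *For LQ$k$, all $n,n'\le k$, and all vectors $f_1,\dots,f_n,g_1,\dots,g_{n'}$,*

$$\Big|E\Big[\prod_jX_{f_j}\prod_l\overline{X_{g_l}}\Big]-E\Big[\prod_jX^\circ_{f_j}\prod_l\overline{X^\circ_{g_l}}\Big]\Big|\le\varepsilon\,k!\prod_j\|f_j\|\prod_l\|g_l\| .$$

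*Moreover, $E|X_f|^{2k}$ lies between $(1-\varepsilon)E|X_f^\circ|^{2k}$ and $(1+\varepsilon)E|X^\circ_f|^{2k}$ for every $f$.*

PROOF. Write $\prod_jX_{f_j}=\sum_\mu F_\mu\xi^\mu$. Each $F_\mu$ is a sum over at most $k!$ orderings of $\mu$, so Cauchy–Schwarz gives $\|F\|^2\le k!\prod_j\|f_j\|^2$. Define $F'$ from the $g_l$ in the same way. The difference of the expectations is $F^T(G-\mathrm{Id})\overline{F'}$, and Theorem 3.4 bounds it. For the second claim take $F=F'$ to be the coefficient vector of $X_f^k$, for which $\|F\|^2=E|X^\circ_f|^{2k}$. □

The remaining joint moments of total order at most $2k$ have $n\ne n'$. They vanish for both families, for LQ$k$ because of the coefficient $\gamma_0$.

## 6. CONCLUSIONS

In fixed dimension, range-summation over polytopes is compatible with the exact AMS variance and with approximate moments of any fixed order. A quadratic phase gives the variance, and a quadratic phase in $O(k^2)$ random remainders gives the moments up to order $2k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no scheme extends to any curved shape in the sense of Section 4.4.

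We have not obtained these guarantees with $\pm1$ values, or with time polynomial in $k$ and $\log(1/\varepsilon)$. We also leave open whether the lower bound holds for copies contained entirely in the domain.
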